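# Counting discrete zero points of direction preserving functions by degree

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many discrete zero points are forced by the boundary values of a function. Let $f$ map the integral points of a box in $\mathbb R^n$ to $\mathbb R^n$, with no zero on the boundary and with degree $d$. If $f$ is direction preserving, we show that it has at least $|d|$ zero points. If it is locally gross direction preserving, it has at least $|d|/c^n$, with $c$ an absolute constant, and at least $|d|$ when no two zero points differ by a unit vector. For simplicially local gross direction preserving functions the answer depends on the triangulation. The largest degree per zero point is $(n!)^{1/2+o(1)}$ for Freudenthal's triangulation and $(n!)^{1-o(1)}$ when all integral triangulations are allowed. Both rates are attained by functions with a single zero point.

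**Keywords:** Integer lattice, discrete zero point, direction preserving function, Brouwer degree, integral triangulation, multiplicity

**AMS subject classification:** 47H10, 47H11, 55M25, 52B20, 52A40.

## 1 Introduction

This paper is about the number of integral solutions of

$$f(x)=0^n,$$

where $f$ maps points of the lattice $\mathbb Z^n$ to $\mathbb R^n$. Such solutions are called *discrete zero points*. Their existence has been established under three successively weaker substitutes for continuity. Iimura [10] and Iimura, Murota and Tamura [11] used direction preserving functions. Yang [20] introduced locally gross direction preserving functions. Van der Laan, Talman and Yang [15] imposed Yang's inequality only within the simplices of an integral triangulation, and computed a zero point by a vector labeling algorithm. The complexity of finding a zero point of a direction preserving function was studied by Chen and Deng [3] and by Deng, Qi, Saberi and Zhang [6].

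These results concern one solution. Boundary values, however, determine an integer, the degree, and one may ask whether a large degree forces many solutions. For continuous functions it does not, as the complex function $z^d$ shows. Combinatorial degree formulas, such as that of Fan [7], count labeled simplices. But one lattice point can belong to $2^nn!$ simplices, so these formulas do not tell how much degree a zero point can carry. We know of no earlier work on this question.

Our aim is to answer it for the three classes. Consider functions on a box with no zero on the boundary. For $n\ge2$ we obtain the following bounds on the supremum of the absolute degree divided by the number of zero points. Here $c$ is an absolute constant.

| Class of functions | At least | At most |
|---|---|---|
| direction preserving | $1$ | $1$ |
| locally gross direction preserving | $1$ | $c^n$ |
| simplicial class of [15], $K$-triangulation | $2^{-n}\sqrt{(n+1)!}$ | $2(16\sqrt n)^n$ |
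| simplicial class of [15], all integral triangulations | $n!/(9\lceil\ln n\rceil)^n$ | $n!$ |

The last three suprema are therefore $(n!)^{\alpha+o(1)}$ with $\alpha=0$, $1/2$ and $1$. We also find the exact contribution of each zero point of a locally gross direction preserving function, provided no two zero points differ by a unit vector. It is $0$ unless the neighbouring values form an orthogonal frame, and then it is $\pm1$. We do not settle whether $c=1$ is possible in general.

Several ideas come from other subjects. The first row is a discrete form of the volume argument of Besicovitch [1]. The second uses the logarithmic Laplace transform as a change of variables, as in Klartag [13]. The third rests on the small norm of a signed incidence operator of the cube, the phenomenon exploited by Huang [9]. Signed counts of simplices in cubes, growing roughly like $(n/2)!$, were obtained for a different purpose by Joswig and Witte [12]. The fourth row uses subdivisions of products governed by a vertex colouring, a device of Orden and Santos [17].

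Section 2 defines the degree and proves the general upper bound. Sections 3 and 4 treat the conditions on cell-connected points. Section 5 deals with a family of triangulations containing the $K$-triangulation. Section 6 constructs a zero point of nearly maximal degree, and Section 7 gives applications.

## 2 The degree of a discrete function

Let $e(i)$ be the $i$th unit vector, $\|\cdot\|$ the Euclidean norm, and $\gamma$ the standard Gaussian measure on $\mathbb R^n$. A *unit cube* is a set $q+[0,1]^n$ with $q\in\mathbb Z^n$. Two integral points are *cell-connected* if some unit cube contains both.

Throughout, $C$ is a finite union of unit cubes, for instance a box. The faces of these cubes are the *cells* of $C$. A triangulation $\mathcal T$ of $C$ is *integral* if the vertices of each simplex are integral and pairwise cell-connected. It then triangulates every cell. An integral $n$-simplex has volume at least $1/n!$, so a unit cube contains at most $n!$ of the $n$-simplices of $\mathcal T$.

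**Definition 2.1** *A function $f:C\cap\mathbb Z^n\to\mathbb R^n$ is*

(i) direction preserving *if $f_i(x)f_i(y)\ge0$ for all $i$ and all cell-connected $x,y$;*

(ii) locally gross direction preserving *if $f(x)\cdot f(y)\ge0$ for all cell-connected $x,y$;*

(iii) simplicially local gross direction preserving *with respect to an integral triangulation $\mathcal T$ if $f(x)\cdot f(y)\ge0$ for every edge $\langle x,y\rangle$ of $\mathcal T$.*

Property (i) implies (ii), and (ii) implies (iii) for every $\mathcal T$. Let $Z$ be the set of zero points of $f$. **We always assume that $Z$ does not meet the boundary $\mathrm{Bd}(C)$.**

Suppose (iii) holds, and let $\bar f$ be the piecewise linear extension of $f$. For vectors $a^j$ with nonnegative inner products and numbers $\lambda_j\ge0$,

$$\Big\|\sum_j\lambda_ja^j\Big\|^2\ge\sum_j\lambda_j^2\|a^j\|^2. \tag{2.1}$$

So $\bar f$ has no zero on a simplex without a vertex in $Z$. In particular it has none on $\mathrm{Bd}(C)$. We define $\deg f$ as the Brouwer degree of $\bar f$ on the interior of $C$ at $0^n$. For the standard properties of the degree, see Deimling [4].

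Rescaling the values of $f$ by positive numbers gives a homotopy without boundary zeros. In proofs we therefore take all nonzero values to have length one. By (2.1), we then have $\|\bar f\|\ge(n+1)^{-1/2}$ on every simplex without a vertex in $Z$.

For a map $g$ that is affine on each simplex of a triangulation, call an $n$-simplex $\sigma$ *essential* if $g$ is nonsingular on $\sigma$ and vanishes at one of its vertices. Its *sign* is the sign of the Jacobian determinant. Let $A_\sigma$ be the cone generated by $g(\sigma)$.

**Lemma 2.2** *Let $g$ be such a map on a finite union of $n$-simplices, with no boundary zero. Suppose that every simplex containing a zero of $g$ has a vertex where $g$ vanishes. Then for almost every $u\in\mathbb R^n$,*

$$\deg g=\sum_{\sigma\text{ essential},\ u\in A_\sigma}\operatorname{sign}\sigma=\sum_{\sigma\text{ essential}}\gamma(A_\sigma)\operatorname{sign}\sigma .$$

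Proof: Take $u$ outside all proper subspaces spanned by values at vertices. For small $\varepsilon>0$, the value $\varepsilon u$ is attained only in simplices with a zero vertex. It is attained once in the interior of each essential $\sigma$ with $u\in A_\sigma$, and nowhere else. This gives the first formula. Integrating it over $u$ gives the second. $\square$

**Lemma 2.3** *The cone generated by $n$ vectors of length one with nonnegative inner products has Gaussian measure at most $2^{-n}$. Equality holds only if the vectors are orthonormal.*

Proof: Let the vectors be the columns of $A$. By (2.1), the measure is

$$|\det A|\,(2\pi)^{-n/2}\int_{\lambda\ge0}e^{-\|A\lambda\|^2/2}\,d\lambda\le2^{-n}|\det A|.$$

Now apply Hadamard's inequality and its equality case. $\square$

**Theorem 2.4** *If $f$ is simplicially local gross direction preserving with respect to an integral triangulation, then $|\deg f|\le n!\,|Z|$.*

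Proof: Each zero point lies in at most $2^nn!$ simplices of dimension $n$. Apply Lemmas 2.2 and 2.3. $\square$

The $K$-triangulation of Freudenthal [8] consists of the simplices whose vertices are reached from an integral point by adding $e(1),\dots,e(n)$ in some order. Reflecting its part in $\mathbb R^n_+$ in the coordinate hyperplanes gives the $K'$-triangulation of Todd [19].

As an example, take $f(x)=(x_1^2-x_2^2,\,2x_1x_2)$. Each triangle of the $K'$-triangulation lies in one of the eight sectors bounded by the axes and the diagonals, and $f$ maps each sector to a quadrant. So $f$ satisfies (iii). It has one zero point and degree two.

We will twice build triangulations by lifting; see De Loera, Rambau and Santos [5]. Give a height to each vertex of a polytopal complex. A set of vertices of one of the polytopes spans a *piece* if some affine function equals the height on this set and is smaller than the height at the other vertices of that polytope. The pieces subdivide the complex, and this subdivision can be refined to a triangulation without new vertices. A piece that is already a simplex is left unchanged.

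## 3 Two exact results

A *flag* is a chain of cells $F_0\subset\dots\subset F_n$ with $\dim F_k=k$. The centres of its cells span a simplex, and these simplices form the barycentric subdivision of $C$. Exactly $2^nn!$ flags start at each interior integral point.

**Lemma 3.1** *Let $f$ be locally gross direction preserving. For each cell $F$, let $y_F$ satisfy $y_F\cdot f(x)>0$ for all vertices $x\notin Z$ of $F$. Let $g$ be affine on the barycentric simplices and take the value $y_F$ at the centre of $F$. Then $g$ has no zero on the simplex of a flag starting outside $Z$, and $\deg g=\deg f$.*

Proof: On the simplex of a flag starting at $x\notin Z$, we have $g\cdot f(x)>0$ and $\bar f\cdot f(x)\ge0$. These simplices cover $\mathrm{Bd}(C)$, where $\bar f\ne0^n$. Hence the linear homotopy from $g$ to $\bar f$ has no boundary zero. $\square$

Taking for $y_F$ the sum of the values of $f$ on $F$ shows that, for these functions, the degree does not depend on $\mathcal T$.

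**Theorem 3.2** *If $f$ is direction preserving, then $|\deg f|\le|Z|$.*

Proof: Let the $i$th component of $y_F$ be the common sign of the nonzero values of $f_i$ on $F$, or $0$ if there are none. Lemma 3.1 applies. Since $g$ vanishes on $Z$, so does Lemma 2.2.

Along a flag starting in $Z$, the sign vector $y_F$ starts at $0^n$ and its nonzero components never change. If the simplex is essential, each of the $n$ steps must therefore add exactly one nonzero component. Its cone then has the form

$$\{u\mid s_1u_{\pi(1)}\ge\dots\ge s_nu_{\pi(n)}\ge0\}$$

for a permutation $\pi$ and signs $s_k$. By symmetry this cone has Gaussian measure $1/(2^nn!)$. Summing over the $2^nn!\,|Z|$ flags proves the theorem. $\square$

The function $f(x)=x$ attains equality, which also gives the first two lower bounds of the table.

Call a zero point $z$ *regular* if the vectors $f(z+e(i))$ are nonzero and mutually orthogonal, and each $f(z-e(i))$ is a negative multiple of $f(z+e(i))$.

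**Theorem 3.3** *Let $f$ be locally gross direction preserving, and suppose that no two zero points differ by a unit vector. Then*

$$\deg f=\sum_{z\text{ regular}}\operatorname{sign}\det\big(f(z+e(1)),\dots,f(z+e(n))\big).$$

*In particular, $|\deg f|\le|Z|$.*

Proof: Lift the unit cubes with height $1$ on $Z$ and $0$ elsewhere. On a cube containing $z\in Z$, the function $1-\sum_i|x_i-z_i|$ is affine. It equals the height at $z$ and at the $n$ neighbours of $z$, and is smaller at the other vertices. So we obtain an integral triangulation whose $n$-simplices at $z$ are the $2^n$ simplices

$$\langle z,\ z\pm e(1),\dots,z\pm e(n)\rangle .$$

By Lemma 2.2, the degree of $\bar f$ on their union is a signed sum of at most $2^n$ Gaussian measures. Each measure is at most $2^{-n}$, and the sum is an integer. So the sum vanishes unless all $2^n$ simplices carry orthonormal values and have the same sign.

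In that case orthonormality gives $f(z-e(i))=\pm f(z+e(i))$, and equality of the signs selects the minus sign. Thus $z$ is regular. Conversely, near a regular zero point $\bar f$ is an orthogonal linear function of $x-z$, and its degree is the determinant. Adding the local degrees completes the proof. $\square$

## 4 Locally gross direction preserving functions

We now allow adjacent zero points. There is no longer a fixed coordinate system in which to take signs. Instead we choose the vectors $y_F$ at random, as means of Gaussian distributions restricted to cones.

**Theorem 4.1** *There is an absolute constant $c$ such that every locally gross direction preserving function satisfies $|\deg f|\le c^n|Z|$.*

We use two results on a convex body $P\subset\mathbb R^k$ with centroid at the origin. Write $P^\circ$ for its polar and $B^k$ for the unit ball. First,

$$\operatorname{vol}P\cdot\operatorname{vol}P^\circ\ge b^k(\operatorname{vol}B^k)^2$$

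for an absolute constant $b>0$. This is the inequality of Bourgain and Milman [2]; see Kuperberg [14] for the nonsymmetric form. Second, $\operatorname{vol}(P\cap-P)\ge2^{-k}\operatorname{vol}P$, by Milman and Pajor [16].

**Lemma 4.2** *There is an absolute constant $\beta>0$ with the following property. If the vectors of $A\subset\mathbb R^n$ have nonnegative inner products, then the cone $A^*=\{y\mid y\cdot a\ge0\text{ for all }a\in A\}$ satisfies $\gamma(A^*)\ge e^{-\beta n}$.*

Proof: The case $n=1$ is clear. Let $n\ge2$ and $k=n-1$. By Zorn's lemma, $A$ lies in a maximal set $S$ with nonnegative inner products. Maximality gives $S=S^*$. Hence $S$ is a pointed closed convex cone with nonempty interior, and $S\subseteq A^*$.

The function $a\mapsto\int_Se^{-a\cdot y}dy$ is smooth on the interior of $S$ and tends to infinity at the boundary. Let $a$ minimize it among interior vectors of length one, and put

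$$P=\{h\in a^\perp\mid a+h\in S\}.$$

The gradient at $a$ is parallel to $a$. Substituting $y=t(a+h)$ shows that this means that the centroid of $P$ is the origin.

Self-duality of $S$ gives $P^\circ=-P$ in $a^\perp$. The two cited results now yield

$$\operatorname{vol}(P\cap-P)\ge2^{-k}b^{k/2}\operatorname{vol}B^k.$$

For $h\in P\cap-P$ we have $(a+h)\cdot(a-h)\ge0$, so $\|h\|\le1$. Since $\operatorname{vol}B^n\le2\operatorname{vol}B^k$,

$$\gamma(S)=\frac1{n\operatorname{vol}B^n}\int_P(1+\|h\|^2)^{-n/2}dh\ge\frac{2^{-n/2}\,2^{-k}\,b^{k/2}}{2n}.\qquad\square$$

For a closed convex cone $D$ with nonempty interior, define

$$L_D(u)=\ln\int_De^{u\cdot y}\,d\gamma(y).$$

Its gradient $y_D(u)$ and Hessian $\Sigma_D(u)$ are the mean and covariance matrix of the probability measure $e^{u\cdot y-L_D(u)}d\gamma(y)$ on $D$. Thus $L_D$ is convex, $y_D(u)$ is an interior point of $D$, and $\Sigma_D(u)$ is positive definite.

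**Lemma 4.3** *For such cones $D'\subseteq D$ and every $u$,*

(i) $\|y_{D'}(u)-y_D(u)\|^2\le2\big(L_D(u)-L_{D'}(u)\big)$;

(ii) $\ln\det\Sigma_D(u)\ge2L_D(u)-u\cdot y_D(u)$;

(iii) $L_D(u)\ge\ln\gamma(D)-\sqrt n\,\|u\|$.

Proof: Convolutions of log-concave functions are log-concave, by Prékopa [18]. So $L_D(u)-\|u\|^2/2=\ln\gamma(D-u)$ is concave. Consequently, for every $h$,

$$L_{D'}(u)+h\cdot y_{D'}(u)\le L_{D'}(u+h)\le L_D(u+h)\le L_D(u)+h\cdot y_D(u)+\tfrac12\|h\|^2.$$

Taking $h=y_{D'}(u)-y_D(u)$ proves (i).

Because $D$ is a cone, $\int_Dt^ne^{tu\cdot y-t^2\|y\|^2/2}dy$ does not depend on $t>0$. Differentiating at $t=1$ shows that the probability measure above satisfies

$$\mathbb E\|y\|^2=n+u\cdot y_D(u). \tag{4.1}$$

Its differential entropy is therefore

$$\tfrac n2\ln(2\pi e)+L_D(u)-\tfrac12u\cdot y_D(u).$$

A Gaussian distribution maximizes entropy for a given covariance, so this is at most $\frac n2\ln(2\pi e)+\frac12\ln\det\Sigma_D(u)$. This proves (ii).

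Finally, (4.1) gives $\|y_D(0^n)\|\le\sqrt n$, and (iii) follows from convexity. $\square$

**Lemma 4.4** *Let $\mathbb R^n=D_0\supseteq D_1\supseteq\dots\supseteq D_n$ be closed convex cones with $\gamma(D_n)\ge e^{-\beta n}$. Let $E$ be the set of $u\in[-\frac12,\frac12]^n$ for which $0^n$ lies in the convex hull of $y_{D_0}(u),\dots,y_{D_n}(u)$. Then*

$$\operatorname{vol}E\le c_1^n/n!,\qquad\text{where } c_1=e^{2\beta+1}\sqrt{2\beta+5/4}.$$

Proof: Write $L_k,y_k,\Sigma_k$ for the quantities belonging to $D_k$. Then $L_0(u)=\|u\|^2/2$. For $u\in E$ there are weights $\lambda_k\ge0$, with sum one, such that

$$\sum_{k=0}^n\lambda_ky_k(u)=0^n. \tag{4.2}$$

We may assume $\lambda_0>0$. Indeed, if $D_j$ is the first cone different from $\mathbb R^n$, then $y_j,\dots,y_n$ lie in its interior, a convex set not containing $0^n$. So some weight lies on an index $k$ with $D_k=\mathbb R^n$, and it can be moved to index $0$.

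Use $\lambda=(\lambda_1,\dots,\lambda_n)$ as coordinates. They range over a simplex of volume $1/n!$. When $\lambda_0>0$, the function $\sum_k\lambda_kL_k$ is strongly convex, so (4.2) has a unique solution $u(\lambda)$. By the implicit function theorem this solution is smooth, and

$$|\det Du(\lambda)|=\frac{|\det(y_1-y_0,\dots,y_n-y_0)|}{\det\sum_k\lambda_k\Sigma_k}. \tag{4.3}$$

Suppose $u=u(\lambda)\in[-\frac12,\frac12]^n$. Then $L_0(u)\le n/8$. By Lemma 4.3(iii), $L_k(u)\ge-(\beta+\frac12)n$ for all $k$.

Subtract consecutive columns in the numerator of (4.3). Hadamard's inequality, the arithmetic-geometric mean inequality and Lemma 4.3(i) bound it by

$$\prod_{k=1}^n\|y_k-y_{k-1}\|\le\Big(\frac2n\big(L_0(u)-L_n(u)\big)\Big)^{n/2}\le(2\beta+5/4)^{n/2}.$$

For the denominator, concavity of $\ln\det$, Lemma 4.3(ii) and (4.2) give

$$\ln\det\sum_k\lambda_k\Sigma_k\ge2\sum_k\lambda_kL_k(u)\ge-(2\beta+1)n.$$

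So (4.3) is at most $c_1^n$ on the preimage of $E$. The area formula gives the result. $\square$

**Proof of Theorem 4.1.** For each cell $F$, let $D_F$ be the cone $A^*$ of Lemma 4.2, where $A$ is the set of values of $f$ on $F$. For every $u$, the vectors $y_F=y_{D_F}(u)$ satisfy the hypothesis of Lemma 3.1.

Compute the degree of the resulting map $g$ at a regular value close to $0^n$. This shows that $|\deg f|$ is at most the number of flags whose simplex contains a zero of $g$. All these flags start in $Z$, and Lemma 4.4 applies to every flag starting in $Z$. Integrating over $u\in[-\frac12,\frac12]^n$ gives

$$|\deg f|\le2^nn!\,|Z|\cdot c_1^n/n!=(2c_1)^n|Z|.\qquad\square$$

## 5 Coned triangulations

Call an integral triangulation *coned* if every cell $F$ has a vertex $v(F)$ that belongs to all simplices of dimension $\dim F$ in $F$. The $K$- and $K'$-triangulations are coned. The $K$-triangulation has $(n+1)!$ simplices at each vertex, but their contributions to the degree must largely cancel.

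**Theorem 5.1** *If $f$ is simplicially local gross direction preserving with respect to a coned triangulation, then $|\deg f|\le2(16\sqrt n)^n|Z|$.*

Proof: Consider the probability density

$$\rho(y)=\prod_{i=1}^n(n+1)\max\{0,\,1-(n+1)|y_i|\}.$$

Its support lies in the open ball of radius $(n+1)^{-1/2}$. Hence

$$\deg f=\int_C\rho(\bar f(z))\det D\bar f(z)\,dz,$$

and only cubes meeting $Z$ contribute. There are at most $2^n|Z|$ of them. Fix one such cube $Q$.

Put $a(x)=(1,f(x))\in\mathbb R^{n+1}$. The integral over a positively oriented simplex $\langle x^0,\dots,x^n\rangle$ equals

$$I(x^0,\dots,x^n)=\det\big(a(x^0),\dots,a(x^n)\big)\int\rho\Big(\sum_k\lambda_kf(x^k)\Big)d\lambda,$$

where $\lambda$ ranges over the simplex of weights, with volume $1/n!$. The function $I$ is alternating, so it extends linearly to oriented chains.

Orient the cells of $Q$, and write $[F:G]$ for their incidence numbers. Let $[F]$ be the sum of the top-dimensional simplices in $F$, oriented like $F$. All of them contain $v(F)$. Therefore $[F]$ is obtained by joining $v(F)$ to its boundary $\sum_G[F:G]\,[G]$, where a simplex with a repeated vertex counts as zero. Iterating, the integral over $Q$ is

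$$\sum_{F_0\subset\dots\subset F_n=Q}\ \prod_{k=1}^n[F_k:F_{k-1}]\cdot I\big(v(F_n),\dots,v(F_0)\big). \tag{5.1}$$

The Fourier transform of $\rho$ is nonnegative and integrable. So $\rho(y)=\int e^{\mathrm i\xi\cdot y}d\nu(\xi)$ for a positive measure $\nu$ of mass $\rho(0^n)=(n+1)^n$. Insert this in (5.1), and fix $\xi$ and $\lambda$. Define

$$a_k(x)=e^{\mathrm i\lambda_k\xi\cdot f(x)}a(x)\in\mathbb C^{n+1},\qquad\text{so that }\|a_k(x)\|^2\le2.$$

Put $\omega_F=a_0(x)$ for a vertex $F=\{x\}$. For a cell of dimension $k\ge1$, put

$$\omega_F=a_k(v(F))\wedge\sum_G[F:G]\,\omega_G .$$

Identify the top exterior power of $\mathbb C^{n+1}$ with $\mathbb C$. Then (5.1) is the integral of $\omega_Q$ over $\xi$ and $\lambda$.

The cellular chain complex of $Q$ is the $n$th tensor power of that of an interval. Its Laplacian $\partial\partial^{\mathsf T}+\partial^{\mathsf T}\partial$ is therefore a sum of $n$ copies of the Laplacian of an interval, each of norm $2$. So the incidence matrix has norm at most $\sqrt{2n}$. The same bound holds when it acts on vector-valued families.

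Exterior multiplication by a vector has operator norm at most the length of that vector. Hence

$$\sum_{\dim F=k}\|\omega_F\|^2\le4n\sum_{\dim G=k-1}\|\omega_G\|^2.$$

The sum over vertices is at most $2^{n+1}$, so $|\omega_Q|\le\sqrt2\,(8n)^{n/2}$. Using $(n+1)^n/n!\le e^n$, we obtain

$$|\deg f|\le2^n|Z|\cdot\sqrt2\,(8n)^{n/2}e^n\le2(16\sqrt n)^n|Z|.\qquad\square$$

The next theorem shows that this bound is sharp up to an exponential factor.

**Theorem 5.2** *There is a function $f:\mathbb Z^n\to\{0^n,\pm e(1),\dots,\pm e(n)\}$ that is simplicially local gross direction preserving with respect to the $K$-triangulation, vanishes only at the origin, and has $|\deg f|\ge2^{-n}\sqrt{(n+1)!}$ on $[-1,1]^n$.*

Proof: Put $x_0=0$, and let $J(x)\subseteq\{0,\dots,n\}$ be the set of indices at which $x_i$ is largest. For $x\ne0^n$ this set has between $1$ and $n$ elements. Choose a sign $\varepsilon_J$ for each such set, and define

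$$f(0^n)=0^n,\qquad f(x)=\varepsilon_{J(x)}\,e(|J(x)|)\quad\text{for }x\ne0^n.$$

An edge joins some $x$ to $y=x+\sum_{i\in T}e(i)$, with $T\subseteq\{1,\dots,n\}$. If $T$ meets $J(x)$, then $J(y)=J(x)\cap T$. Otherwise $J(y)\supseteq J(x)$. So the two sets are equal or have different sizes, and $f(x)\cdot f(y)\ge0$.

Put $e(0)=-\sum_{i=1}^ne(i)$. The vertices of an $n$-simplex form a closed walk using each of $e(0),\dots,e(n)$ once. Reading this walk from the origin matches the simplices at the origin with the $(n+1)!$ chains $J_1\subset\dots\subset J_n$ in which $|J_k|=k$. The $k$th vertex is $\sum_{i\in J_k}e(i)$, and $f$ takes the value $\varepsilon_{J_k}e(k)$ there. By Lemma 2.2,

$$\deg f=2^{-n}\sum_{\text{chains}}\pm\,\varepsilon_{J_1}\cdots\varepsilon_{J_n},$$

where each sign $\pm$ depends only on the chain.

Distinct chains give distinct monomials. For independent uniform signs $\varepsilon_J$, the mean of $(\deg f)^2$ is therefore $4^{-n}(n+1)!$. Some choice attains at least this mean. $\square$

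## 6 A zero point of nearly maximal degree

The cancellation in Theorem 5.1 can be avoided by adapting the triangulation to the function. A *labeling of dimension $n$* consists of an integral triangulation of $[-1,1]^n$ and a function

$$f:\{-1,0,1\}^n\to\{0^n,\pm e(1),\dots,\pm e(n)\}$$

that vanishes only at the origin and never takes opposite values at the ends of an edge. Such a function satisfies Definition 2.1(iii).

**Theorem 6.1** *For every $n\ge2$ there is a labeling of dimension $n$ with degree at least $n!/(9\lceil\ln n\rceil)^n$.*

The construction adds $k+1$ coordinates at a time. Each of $k$ of them multiplies the degree by about $n/k$. The remaining coordinate keeps opposite values apart for all $k$ at once.

Start with a labeling $(f,\mathcal T)$ of dimension $n$ and degree $d$. Write $n=m_1+\dots+m_k$ with all $m_j\ge1$. Rename the unit vectors of $\mathbb R^n$ as $e(j,a)$, where $1\le j\le k$ and $1\le a\le m_j$. A point $x$ has *type* $(j,a)$ if $f(x)=\pm e(j,a)$. The new coordinates are $y=(y_0,\dots,y_k)$, and the new unit vectors are $u(0),\dots,u(k)$. Put $H=6n+4$.

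We define a value $f'(x,y)$ and a height $h(x,y)$. First let $y\in\{0,1\}^{k+1}$. If $x$ has type $(j,a)$, put

$$h(x,y)=\eta+H\sum_{l\ne0,j}|y_l-y_0|,$$

and read $\eta$ and $f'$ from the table.

| State | $(y_j,y_0)$ | $\eta$ | $f'$, $a$ odd | $f'$, $a$ even |
|---|---|---|---|---|
| start | $(0,1)$ | $2-6a$ | $f(x)$ | $f(x)$ |
| end | $(1,0)$ | $2+6a$ | $-f(x)$ | $-f(x)$ |
| top | $(1,1)$ | $(-1)^a$ | $u(j)$ | $u(0)$ |
| bottom | $(0,0)$ | $0$ | $-u(0)$ | $-u(j)$ |

For $x=0^n$, put $h(x,y)=H\sum_{l\ne0}|y_l-y_0|$. Let $f'(0^n,y)$ be zero if $y=0^{k+1}$, and $u(0)$ if $y_0=1$. In the remaining case let it be $-u(l)$, where $l$ is the first index with $y_l=1$.

Finally, if $y$ has a component $-1$, put $h(x,y)=0$ and $f'(x,y)=-u(l)$, where $l$ is the first index with $y_l=-1$. Observe that, for every $l$, the value $u(l)$ occurs only where $y_l=1$.

Lift the polytopes $\sigma\times Q$ by $h$, where $\sigma\in\mathcal T$ and $Q$ is a unit cube of $[-1,1]^{k+1}$. Refining the pieces gives an integral triangulation $\mathcal T'$.

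To describe the pieces, take $p\in\mathbb R^{k+1}$. Call $(x,y)$ *active* at $p$ if $y$ maximizes $p\cdot y-h(x,y)$ over $\{0,1\}^{k+1}$. An affine function on $\sigma\times[0,1]^{k+1}$ has the form $\alpha(x)+p\cdot y$, with arbitrary values $\alpha(x)$ at the vertices of $\sigma$. Hence the vertices of any piece of this polytope are active at a common $p$. Conversely, the vertices active at any given $p$ span a piece.

Put

$$\hat p_l=\max\{-H,\min\{H,p_l\}\},\qquad s=p_0+\sum_{l=1}^k\hat p_l .$$

The maximum of $p_ly_l-H|y_l-y_0|$ over $y_l$ increases by $\hat p_l$ when $y_0$ changes from $0$ to $1$. So an active point $(0^n,y)$ has $s\ge0$ if $y_0=1$, and $s\le0$ if $y_0=0$. In the latter case, $y_l=1$ implies $p_l\ge H$, and $y_l=0$ implies $p_l\le H$.

For type $(j,a)$, put

$$P=p_j-6a,\qquad R=s-\hat p_j+6a.$$

After maximizing over the other coordinates, the objective values of the states start, end, top and bottom are, up to a common constant,

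$$R-2,\qquad P-2,\qquad P+R-(-1)^a,\qquad0. \tag{6.1}$$

In particular,

$$\text{top active}\ \Rightarrow\ P\ge-3,\quad R\ge-3,\quad P+R\ge(-1)^a, \tag{6.2}$$

$$\text{bottom active}\ \Rightarrow\ P\le2,\quad R\le2,\quad P+R\le(-1)^a. \tag{6.3}$$

**Lemma 6.2** *The pair $(f',\mathcal T')$ is a labeling of dimension $n+k+1$.*

Proof: The only zero of $f'$ is the origin. A point with $y_l=-1$ and value $-u(l)$ is not cell-connected to a point with value $u(l)$. So it suffices to show that, over one simplex $\sigma$, no two points active at the same $p$ have opposite values.

Consider $\pm e(j,a)$. All vertices of $\sigma$ of type $(j,a)$ have the same value of $f$. Opposite values would require both start and end to be active. This is impossible, because the first two numbers in (6.1) have a smaller sum than the last two.

Consider $\pm u(j)$ with $j\ge1$. The value $u(j)$ requires an active top state of some type $(j,a)$ with $a$ odd. By (6.2),

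$$p_j\ge6a-3,\qquad s-\hat p_j\ge-6a-3.$$

If $-u(j)$ comes from a bottom state of type $(j,b)$ with $b$ even, then (6.3) gives $p_j\le6b+2$ and $s-\hat p_j\le2-6b$. Thus $6|a-b|\le5$, which is impossible. If $-u(j)$ comes from $x=0^n$, then $s\le0$ and $p_j\ge H$. Thus $s-\hat p_j\le-H<-6a-3$, again impossible.

For $\pm u(0)$, we show that $u(0)$ requires $s\ge0$ and $-u(0)$ requires $s<0$. Over $x=0^n$ only $u(0)$ occurs, and this case was noted above.

For an active top state with $a$ even, (6.2) gives $p_j>0$. If $p_j\le H$, then $s=P+R\ge1$. If $p_j>H$, then $s=R+H-6a\ge1$.

For an active bottom state with $a$ odd, (6.3) gives $p_j<H$. If $p_j\ge-H$, then $s=P+R\le-1$. If $p_j<-H$, then $s=R-H-6a<0$. $\square$

**Lemma 6.3** *The degree of $f'$ is $d\prod_{j=1}^k2\lceil m_j/2\rceil$.*

Proof: The cones of the essential simplices of a labeling are orthants. By Lemma 2.2, the signed number of essential simplices belonging to any one orthant is the degree. We count those of $f'$ belonging to the positive orthant.

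Such a simplex $\tau$ carries every value $u(l)$, so it lies in some $\sigma\times[0,1]^{k+1}$. The vertices of $\sigma$ must be the origin and one point $x^{j,a}$ of each type. Let the vertices of $\tau$ be active at $p$.

The zero vertex gives $s\le0$ and $p_j\le H$ for $j\ge1$. The value $u(0)$ gives $s\ge0$. Hence $s=0$.

For each $j\ge1$, the value $u(j)$ comes from an active top state of type $(j,a_j)$, with $a_j$ odd. Then $0<p_j\le H$, so $R=-P$. Since $e(j,a_j)$ also occurs, start or end is active for the same type. By (6.1), $p_j=6a_j-3$ in the first case and $p_j=6a_j+3$ in the second. There are thus $\prod_j2\lceil m_j/2\rceil$ possible vectors $p$.

Fix one of them, and let $r$ be the number of indices $j$ in the second case. By (6.1), only end is active for types $(j,a)$ with $a<a_j$. Only start is active for those with $a>a_j$. Also $|p_l|<H$ for $l\ge1$, so every penalized coordinate $y_l$ equals $y_0$ at an active point.

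Write $\mathbf1$ for the all-one vector of $\mathbb R^{k+1}$. The active points over $\sigma$ are the origin, the point $(0^n,\mathbf1)$, one start or end point over each $x^{j,a}$, and the $k$ points $(x^{j,a_j},\mathbf1)$. These are $n+k+2$ points, so they are the vertices of $\tau$.

Their nonzero values are the positive unit vectors precisely when $f(x^{j,a})=-e(j,a)$ for the types with an active end state and $f(x^{j,a})=e(j,a)$ for the others. This prescribes one orthant for $\sigma$. Its number of minus signs is $\sum_j(a_j-1)+r$, which has the parity of $r$. If $X$ is the matrix with columns $x^{j,a}$, then

$$\operatorname{sign}\sigma=(-1)^r\operatorname{sign}\det X.$$

Now form the matrix of nonzero active points, ordered by their values. From the column $(x^{j,a_j},\mathbf1)$ subtract the other active point over $x^{j,a_j}$. In the first case the result is $u(j)$. In the second case, after also subtracting $(0^n,\mathbf1)$, it is $-u(j)$. The matrix has become block triangular, with determinant $(-1)^r\det X$. Therefore $\operatorname{sign}\tau=\operatorname{sign}\sigma$.

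Conversely, take any essential $\sigma$ belonging to the prescribed orthant. The same calculation shows that its active points are affinely independent. They span a piece, which is therefore a simplex of $\mathcal T'$. So each of the vectors $p$ contributes exactly $d$. $\square$

**Proof of Theorem 6.1.** In every dimension there is a labeling of degree one: put $f(x)=x_ie(i)$, where $i$ is the first index with $x_i\ne0$. Indeed, $\bar f(z)\cdot z\ge0$, so $\bar f$ is linearly homotopic to the identity without boundary zeros.

Let $k=\lceil\ln n\rceil$. Choose $n_0\le n$ with $k\le n_0\le2k$ and $n_0\equiv n\pmod{k+1}$. Start with degree one in dimension $n_0$, and apply Lemmas 6.2 and 6.3 repeatedly with nearly equal numbers $m_j$.

Consider a step from dimension $t\ge k$ to $t'=t+k+1$. We have $t'\le3k\lfloor t/k\rfloor$ and $t'\le n\le e^k$. So the degree is multiplied by at least

$$\lfloor t/k\rfloor^k\ge\Big(\frac{t'}{3k}\Big)^k\ge\frac{(t')^{k+1}}{(3ek)^k}\ge\frac{t'!/t!}{(9k)^{k+1}}.$$

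Since $1\ge n_0!/(9k)^{n_0}$, the final degree is at least $n!/(9k)^n$. $\square$

## 7 Applications

We return to the boundary condition of Corollary 3.3 in [15]. Let $C=\{z\mid m\le z\le M\}$ be a box. Call $f$ *inward* if $f_i(x)\ge0$ whenever $x_i=m_i$, and $f_i(x)\le0$ whenever $x_i=M_i$. We keep the assumption that $f$ has no boundary zero.

For an inward function and an interior point $v$, the linear homotopy from $\bar f(z)$ to $v-z$ has no boundary zero. Hence $\deg f=(-1)^n$. Values on the boundary of a smaller box can now force further solutions.

**Corollary 7.1** *Let $f$ be inward and direction preserving. Suppose that a smaller box $C'\subset C$ has no zero point on its boundary, and that $f$ has degree $d$ on $C'$. Then $f$ has at least $|d|+|d-(-1)^n|$ zero points.*

Proof: On the union of the unit cubes of $C$ that are not in $C'$, the degree is $(-1)^n-d$. Apply Theorem 3.2 to this union and to $C'$. $\square$

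Theorem 3.3 also shows that uniqueness of a solution imposes a rigid local structure.

**Corollary 7.2** *Let $f$ be inward and locally gross direction preserving. Then either two zero points differ by a unit vector, or the number of regular zero points is odd. If $f$ has a unique zero point $z$, there is an orthogonal matrix $U$ such that $Uf$ is direction preserving on $z+\{-1,0,1\}^n$.*

Proof: The first statement follows from Theorem 3.3, since the degree is odd. In particular, a unique zero point $z$ is regular. Let the rows of $U$ be the normalized vectors $f(z+e(i))$.

A point $x\in z+\{-1,0,1\}^n$ with $x_i\ge z_i$ is cell-connected to $z+e(i)$, so $(Uf(x))_i\ge0$. If $x_i\le z_i$, it is cell-connected to $z-e(i)$, so $(Uf(x))_i\le0$. Opposite signs of the $i$th component can therefore occur only at points whose $i$th coordinates differ by two. $\square$

In particular, let $n\ge2$, and suppose that no two nonzero values at cell-connected points are orthogonal. Then no zero point is regular. So under the hypotheses of Corollary 7.2, $f$ has at least two zero points, and two of them differ by a unit vector.
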